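\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Provable Polynomial Acceleration of Nesterov's Method over Heavy Ball Schedules with Bounded Loss in Mini-Batch Training of Over-Parameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum is a standard part of neural network training, and Nesterov's accelerated gradient (NAG) method is often reported to train faster than the heavy ball (HB) method. For over-parameterized networks, existing theory compares upper bounds of the same order, which cannot show that a well-tuned HB is slower. We prove a polynomial separation in the mini-batch training of two-layer ReLU networks of polynomial width. The main result is a lower bound for HB under predetermined, time-varying learning rates and momenta. It holds with high probability for arbitrary non-parallel inputs with noisy labels, and it applies to runs whose loss stays below a given ceiling. We show that some ceiling is necessary. We also prove an upper bound for NAG with constant hyper-parameters, under which the loss never exceeds $25$ times its initial value. On $n$ evenly spread inputs of intrinsic dimension $k$, the best HB schedule with bounded loss needs $\widetilde\Theta(n^{1/k})$ epochs, whereas NAG needs $\widetilde O(n^{1/(2k)})$. On concentrated inputs the two iteration counts approach $\kappa$ and $\sqrt\kappa$, where $\kappa$ is the condition number of the neural tangent kernel.
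\end{abstract}

\section{Introduction}

Neural networks are usually trained by mini-batch gradient methods with momentum. The two classical forms of momentum are the heavy ball (HB) method of Polyak~\cite{polyak} and Nesterov's accelerated gradient (NAG) method~\cite{nesterov}. They differ by one term, the gradient correction~\cite{shi}, and they have the same cost per iteration. NAG is often found to perform better~\cite{sutskever}, and one would like to know whether this advantage survives a careful tuning of HB.

For over-parameterized networks and exact gradients, both methods converge in $\widetilde O(\sqrt\kappa)$ iterations, where $\kappa$ is the condition number of the neural tangent kernel (NTK)~\cite{wla,lpt}. Liu et al.~\cite{liu} asked whether the two can be told apart. Using high-resolution differential equations, they bounded the loss of HB with the exponent $2-\sqrt2\approx0.586$ and that of NAG with an exponent of up to $0.614$. Both results are upper bounds for one choice of damping. A separation needs a lower bound for HB. Since practical training uses warm-up, decay and restarts, that lower bound should cover schedules as well as constant hyper-parameters.

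We prove such a bound for the network studied in~\cite{liu}, trained with mini-batches. To move quickly along flat directions, HB must accumulate momentum. We show that the accumulated momentum amplifies the sampling noise in the sharpest direction, however the learning rates are arranged in time. The gradient correction of NAG damps this noise. The contributions are as follows.
\begin{itemize}
\item Firstly, we bound from below the number of samples that an HB schedule needs to fit noisy labels while keeping the loss below a ceiling $K$ (Theorem~\ref{thm:hb}). The bound holds with high probability for the nonlinear network, and the schedule may be designed with knowledge of the data and the initialization. The key step is a deterministic inequality for time-varying HB recursions (Lemma~\ref{lem:heat}).
\item Secondly, we give a convergence rate for mini-batch NAG at every batch size (Theorem~\ref{thm:nag}). On evenly spread data, the number of epochs used by NAG is, up to logarithms, at most the square root of the number required by HB (Theorem~\ref{thm:sep}).
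\item Finally, we show that the ceiling cannot be removed. At infinite width and in mean square, the speed-up available to HB is at most proportional to the ceiling, and this dependence is attained, both up to logarithms (Proposition~\ref{prop:ceiling}).
\end{itemize}

\section{Related Works}

\subsection{Momentum methods}

With exact gradients, HB can cycle on smooth strongly convex functions~\cite{lessard}, and no constant tuning accelerates it on that class~\cite{goujaud}. Ma and Zhang~\cite{mazhang} showed that no predetermined schedule gives HB the rate of NAG on smooth convex functions. Their hard function is non-quadratic and is chosen after the schedule. Like them, we work on time intervals that retain half of the momentum. The rest of our argument is different, and our data are fixed before the schedule.

For stochastic least squares, Loizou and Richt\'arik~\cite{loizou} asked whether HB can have a better rate than stochastic gradient descent (SGD). Kidambi et al.~\cite{kidambi} gave instances where no constant tuning improves the order of the rate at batch size one. Garg and Derezi\'nski~\cite{garg} proved that HB and NAG both allow larger batches without increasing the sample bound of SGD, up to a logarithm.

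The closest work is that of Wang et al.~\cite{wang26}. For linear regression with Gaussian features, eigenvalues $j^{-q}$, batch size $B$ and constant momentum $\beta$, they show that the largest learning rate with bounded expected risk is of order $\min\{1,B(1-\beta)\}$ for HB and $\min\{1,B^q(1-\beta)\}$ for NAG. They deduce that NAG is more data-efficient at large batch sizes, and they identify its curvature-dependent damping as the cause. Our upper bound uses this mechanism. Our lower bound cannot be obtained from a stability threshold, because a schedule may cross the threshold temporarily and return. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering\small
\caption{Results on the limitations of HB.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Problem & Hyper-parameters of HB & Lower bound\\
\midrule
\cite{liu} & ReLU network, exact gradients & constant & none\\
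\cite{mazhang} & convex function built for the schedule & schedules & deterministic\\
\cite{kidambi} & particular least-squares instances & constant & mean square\\
\cite{wang26} & linear model, Gaussian features & constant & mean square\\
This work & ReLU network, arbitrary inputs & schedules, bounded loss & high probability\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Neural Tangent Kernel}

The NTK was introduced by Jacot et al.~\cite{jacot}. Du et al.~\cite{du} used it to prove that gradient descent trains wide two-layer ReLU networks. Their argument was extended to HB in~\cite{wla} and to NAG in~\cite{lpt}, in both cases with exact gradients. From this theory we use only a standard linearization lemma. Eigenvalue estimates related to Lemma~\ref{lem:spec} appear in~\cite{bietti,karhadkar}. We make no attempt to optimize the polynomial width.

\section{Preliminary}

\subsection{Problem setting}

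The inputs $x_1,\dots,x_n\in\R^d$ are pairwise non-parallel unit vectors, and $y\in\R^n$ is the label vector. The network is
\[
f_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{0,w_r^\top x_i\}.
\]
The signs $a_r$ are uniform and fixed. The columns $w_r$ of $W$ start as standard Gaussian vectors, and all these variables are independent. On $\R^n$ we use the normalized quantities
\[
\ip uv=\frac1n\sum_iu_iv_i,\qquad \|u\|_q=\Big(\frac1n\sum_i|u_i|^q\Big)^{1/q},\qquad\|u\|=\|u\|_2 ,
\]
and products of vectors are entrywise. Weight matrices carry the Frobenius inner product. The residual at time $t$ is $\Delta_t=f(W_t)-y$, and the loss is $\ell(t)=\frac12\|\Delta_t\|^2$.

At each step, a batch $I_t$ of $B$ indices is drawn uniformly with replacement, and
\[
G_t=\frac1B\sum_{i\in I_t}\Delta_{t,i}\nabla f_i(W_t).
\]
The derivative of the ReLU at zero is taken to be one. A run of $T$ steps uses $BT$ samples, or $BT/n$ epochs. Starting from $\bar W_0=W_0$ and $V_0=0$, both methods have the form
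\begin{equation}\label{eq:method}
W_t=\bar W_t+\nu\beta_tV_t,\qquad V_{t+1}=\beta_tV_t-\eta_tG_t,\qquad \bar W_{t+1}=\bar W_t+V_{t+1}.
\end{equation}
HB is the case $\nu=0$, that is, $W_{t+1}=W_t+\beta_t(W_t-W_{t-1})-\eta_tG_t$. NAG is the case $\nu=1$. With constant hyper-parameters it adds the gradient correction $-\beta\eta(G_t-G_{t-1})$ to the HB update, where $G_{-1}=0$.

A \emph{schedule} is a sequence of numbers $\eta_t\ge0$ and $\beta_t\in[0,1]$. It may depend on the inputs, the labels, the initialization and the horizon, but not on the batches.

\subsection{Residual view of momentum methods}

\textbf{The kernel.} With $s=x^\top x'$, the NTK is
\begin{equation}\label{eq:kernel}
H(x,x')=\frac s4+\frac{s\arcsin s}{2\pi}=\frac s4+\sum_{l\ge1}b_ls^{2l},\qquad b_l\asymp l^{-3/2}.
\end{equation}
The matrix $\bH=(H(x_i,x_j)/n)_{ij}$ has eigenvalues $L=\lambda_1\ge\dots\ge\lambda_n=\mu$, and $\mu>0$ by~\cite[Theorem 3.1]{du}. Put $\kappa=L/\mu$. Let $\psi=\psi_1,\psi_2,\dots,\psi_n$ be orthonormal eigenvectors. The identity $\sum_j\lambda_j\psi_j(i)^2=H(x_i,x_i)=\frac12$ and the linear term of~\eqref{eq:kernel} give
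\[
\frac1{4d}\le L\le\frac12,\qquad n\le\frac1{2\mu},\qquad\|\psi\|_\infty^2\le\frac1{2L}.
\]
Write $\phi_i=\nabla f_i(W_0)$, $(JV)_i=\ip{\phi_i}V$ and $A=J^*J$. Note that $\|\nabla f_i(W)\|\le1$ for all $W$.

\begin{lemma}\label{lem:lin}
Let $R\ge1$, $\omega,p\in(0,1)$ and $m\ge CR^2\omega^{-6}\log(2n/p)$, where $C$ is an absolute constant. With probability at least $1-p$, for all $i,j$ and all $W,W'$ within distance $R$ of $W_0$,
\begin{gather*}
|\ip{\phi_i}{\phi_j}-H(x_i,x_j)|\le\omega,\qquad\|\nabla f_i(W)-\phi_i\|\le\omega,\\
\|f(W)-f(W')-J(W-W')\|_\infty\le\omega\|W-W'\|.
\end{gather*}
\end{lemma}

\noindent\textbf{One mode.} Without noise and linearization errors, an eigendirection of $A$ with eigenvalue $\lambda$ evolves under constant hyper-parameters as
\begin{equation}\label{eq:mode}
v'=bv-hq,\qquad q'=q+v',\qquad\text{where } h=\eta\lambda,\quad b=\beta(1-\nu h).
\end{equation}
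This recursion has a classical quadratic energy.

\begin{lemma}\label{lem:energy}
Let $\beta=1-\delta$ with $0<\delta\le\frac18$, and let $4\delta^2\le h\le\frac14$. The form $\mathcal E(q,v)=hq^2+(1-b-h)qv+bv^2$ satisfies
\begin{gather*}
\mathcal E(q',v')=b\,\mathcal E(q,v),\qquad\mathcal E(q,0)=hq^2,\qquad\mathcal E(v,v)=v^2,\\
\tfrac34hq^2+\tfrac38v^2\le\mathcal E(q,v)\le\tfrac54(hq^2+v^2).
\end{gather*}
\end{lemma}

Thus HB removes the fraction $\delta$ of the energy of every mode in each step, while NAG removes the fraction $\delta+\beta h$. The proofs of all lemmas are in the supplementary materials.

\section{Main results}

We treat HB first, then NAG, and then compare them.

\subsection{Lower bound for HB}

We say that a run \emph{succeeds by time $T$ under the ceiling $K$} if there is $t\le T$ with $\ell(t)<L/16$ and $\max_{s\le t}\ell(s)\le K$.

\begin{thm}\label{thm:hb}
There is an absolute constant $C$ such that the following holds. Let $p\in(0,\frac12)$, $n\ge8/(pL)$ and $\theta=\lambda_{\lfloor pLn/8\rfloor}$. Let $y=y^\circ+\chi$, where $y^\circ$ is any fixed vector and $\chi$ has independent uniform $\pm1$ entries. Let $K,\bar\eta\ge1$ and $m\ge(\bar\eta/(p\mu))^C$. Run HB with any schedule such that $\eta_t\le\bar\eta$, and assume that $\bar\eta\le B$ or $B\ge(pL)^{-C}K^2$. If
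\begin{equation}\label{eq:budget}
BT\le\frac{(pL)^C}{K^{7/2}\,\theta\log(1/\theta)},
\end{equation}
then HB succeeds by time $T$ under the ceiling $K$ with probability at most $p$.
\end{thm}

\noindent\textbf{Remark 1.} For fixed $p$, $L$ and $K$, HB needs $\widetilde\Omega(1/\theta)$ samples. On the data of Section~\ref{sec:compare} we have $\theta\asymp\mu$, and $\widetilde O(1/\mu)$ is the sample complexity of plain SGD on the linearized problem~\cite{sv}.

\medskip\noindent\textbf{Remark 2.} For fixed $p$, $L$ and $K$, once $B$ exceeds a constant, the cap $\bar\eta$ affects only the width. The learning rates may then be polynomially larger than the stability threshold of gradient descent.

\medskip
The proof has three parts.
\begin{enumerate}
\item Noisy labels leave a component of the residual in the flat directions. Until it is fitted, the batches inject noise into the top mode.
\item If HB accumulates little momentum, this component barely moves.
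\item If HB accumulates much momentum, the noise drives the loss above the ceiling.
\end{enumerate}

For the first part, call $z\in\R^n$ a \emph{$\theta$-witness} if $\|z\|\le1$, $\ip z{\mathbf 1}=0$, and the vector $g=z\psi$ lies in the span of the eigenvectors with eigenvalue at most $\theta$ and satisfies $|\ip g{\Delta_0}|\ge\frac12$. Then $\|g\|^2\le1/(2L)$, and
\begin{equation}\label{eq:dual}
\ip g\Delta=\ip z{\psi\Delta-c\mathbf 1}\qquad\text{for all }\Delta\in\R^n,\ c\in\R.
\end{equation}

\begin{lemma}\label{lem:witness}
For every initialization, with probability at least $1-3p/8$ over $\chi$, there is a $\theta$-witness with $\|z\|_4\le1/(pL)$.
\end{lemma}

We measure the accumulated momentum by $u_0=0$ and $u_{t+1}=\beta_tu_t+\eta_t$, and we put $P_t=\sum_{s\le t}u_s$. Unrolling HB gives
\begin{equation}\label{eq:unroll}
W_t-W_0=-\sum_{s<t}c_{t,s}G_s,\qquad c_{t,s}=\eta_s\sum_{r=s+1}^t\ \prod_{s<j<r}\beta_j,\qquad\sum_{s<t}c_{t,s}=P_t .
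\end{equation}
The next two lemmas are deterministic. The first finds an interval with little friction. The second shows that on such an interval the response to noise grows almost linearly in the sum of the learning rates.

\begin{lemma}\label{lem:window}
Let $U>0$, and let $t$ be the first time with $u_t>U$. There is $s<t$ such that $\prod_{s<j<t}\beta_j\ge\frac12$ and $\sum_{s\le j<t}\eta_j>U/2$.
\end{lemma}

\begin{lemma}\label{lem:heat}
Let $h_t\ge0$ and $\beta_t\in[0,1]$ for $0\le t<M$, with $\prod_{t=1}^{M-1}\beta_t\ge\frac12$. Let $e_0,\dots,e_{M-1}$ be orthonormal vectors, and define
\[
X_{-1}=X_0=0,\qquad X_{t+1}=X_t+\beta_t(X_t-X_{t-1})-h_t(X_t+e_t).
\]
If $N\ge1$ and $\|X_t\|^2\le N$ for all $t\le M$, then $\sum_th_t\le C_0N\log(2MN)$, where $C_0\ge1$ is an absolute constant.
\end{lemma}

We now condition on the labels and the initialization. We assume the event of Lemma~\ref{lem:witness} and the event of Lemma~\ref{lem:lin}, the latter with failure probability $p/8$ and with $R,\omega$ as chosen in Section~\ref{app:slow}. Put
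\[
c_0=\frac{pL}4,\quad N=\frac{C_1KB}{c_0^2},\quad U_0=\frac{2C_0N\log(2TN)}L,\quad Q=\lceil(pL)^{-C_2}K^2\rceil,\quad U=4QU_0 .
\]
Here $C_1$ and $C_2$ are large absolute constants, and the constant $C$ of the theorem is chosen last. Let $\sigma$ be the first time at which $\ell(t)>K$ or $|\ip g{\Delta_t}|<\frac14$. Let $t_*$ be the largest $t\le T$ such that $u_s\le U$ and $\eta_s\le U_0$ for all $s<t$. The time $t_*$ does not depend on the batches.

\begin{lemma}\label{lem:slow}
$\PP(\sigma\le t_*,\ \ell(\sigma)\le K)\le p/4$.
\end{lemma}

\begin{lemma}\label{lem:spike}
If $t_*<T$, then $\PP(\sigma>t_*,\ \ell(t_*+1)\le K)\le p/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hb}]
If $\ell(t)<L/16$, then $|\ip g{\Delta_t}|<\frac14$. A successful run therefore has $\sigma\le T$ and $\ell(s)\le K$ for all $s\le\sigma$. It belongs to the event of Lemma~\ref{lem:slow} if $\sigma\le t_*$, and to that of Lemma~\ref{lem:spike} otherwise. Its probability is at most $3p/8+p/8+p/4+p/4=p$.
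\end{proof}

\subsection{Convergence analysis of NAG}

The rate of NAG depends on how finely one batch covers the inputs.

\begin{thm}\label{thm:nag}
There is an absolute constant $C$ such that the following holds. Let $y\in\R^n$, $p\in(0,\frac12)$, $B,T\ge1$ and $\Lambda=\log(T/(p\mu))$. Let $\varrho$ be the smallest radius in $[0,1)$ such that every $x_i$ has at least $C\Lambda^2n/B$ inputs, itself included, within distance $\varrho$. Put $\varrho=1$ if there is no such radius. Choose
\begin{equation}\label{eq:tau}
\tau\ge\sqrt\kappa+\frac{C\Lambda^2}B\Big(\frac\varrho\mu+\sqrt{\frac n\mu}\Big),\qquad\eta=\frac1{8\mu\tau^2},\qquad\beta=1-\frac1{8\tau}.
\end{equation}
If $m\ge(\tau(1+\|y\|)/(p\mu))^C$, then with probability at least $1-p$, NAG satisfies
\[
\ell(t)\le25\,\ell(0)\,e^{-t/(16\tau)}\qquad\text{for all }t\le T .
\]
The same statement holds for HB with $\varrho$ replaced by $1$.
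\end{thm}

\noindent\textbf{Remark 3.} The prefactor $25$ does not depend on $\kappa$, and the bound holds at all times simultaneously. NAG therefore respects the kind of ceiling that Theorem~\ref{thm:hb} imposes on HB.

\medskip\noindent\textbf{Remark 4.} For HB the time scale is $\widetilde O(\sqrt\kappa+1/(B\mu))$, in line with the least-squares bound of~\cite{garg}. NAG gains the factor $\varrho$ in the term $1/(B\mu)$. On $k$-dimensional data $\varrho=\widetilde O(B^{-1/k})$, which agrees with the threshold of~\cite{wang26} for $q=1+1/k$.

\medskip
The proof sums the energies of Lemma~\ref{lem:energy} over the modes and applies a martingale inequality. The accumulated noise is controlled by the next lemma, in which the gradient correction contributes the term $\nu A$.

\begin{lemma}\label{lem:lev}
In the setting of Theorem~\ref{thm:nag}, on the event of Lemma~\ref{lem:lin} with $\omega\le\mu/2$,
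\[
\mathcal N:=\max_i\ip{\phi_i}{(\mu\tau+\nu A)^{-1}\phi_i}\le\frac{6B}{C\Lambda^2}.
\]
\end{lemma}

\subsection{Comparison of HB and NAG}\label{sec:compare}

Fix $k\ge1$ and $c_*\in(0,1)$. For $D\in(0,1]$, we call the inputs \emph{$(k,D)$-regular} if for every $i$,
\begin{align*}
\#\{j:\|x_j-x_i\|\le s\}&\ge c_*\,n(s/D)^k&&(0<s\le D),\\
\#\{j\ne i:\min\nolimits_\pm\|x_j\pm x_i\|\le s\}&\le c_*^{-1}n(s/D)^k&&(s>0).
\end{align*}
An example is a maximal separated subset of a cap of radius $D$ in a $k$-dimensional great sphere. The ambient dimension $d$ is arbitrary. In this subsection, implied constants depend only on $k$, $c_*$ and $p$.

\begin{lemma}\label{lem:spec}
For $(k,D)$-regular inputs and $n$ large enough, $L\asymp1$ and $\theta\asymp\mu\asymp Dn^{-1-1/k}$.
\end{lemma}

\begin{thm}\label{thm:sep}
Let the inputs be $(k,D)$-regular with $n$ large enough, so that $\kappa\asymp n^{1+1/k}/D$. Let the labels be independent uniform signs, and let $\epsilon\in(0,L/16)$. Let $m$ exceed a sufficiently large polynomial in $\kappa$, $\bar\eta$ and $\log(1/\epsilon)$. Each statement below holds with probability at least $1-p$, and $\widetilde O$ hides powers of $\log(\kappa/\epsilon)$.
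\begin{enumerate}
\item[(a)] NAG with constant hyper-parameters and a batch size $\widetilde O(\sqrt n)$ reaches loss $\epsilon$ under a constant ceiling in $O(\sqrt\kappa\log(1/\epsilon))$ iterations. This is $\widetilde O(\sqrt{\kappa/n})$ epochs.
\item[(b)] HB with any given batch size and schedule allowed in Theorem~\ref{thm:hb} needs $\Omega\big(K^{-7/2}(\kappa/n)/\log\kappa\big)$ epochs to reach loss $\epsilon$ under the ceiling $K$.
\item[(c)] HB with constant hyper-parameters and any given $B\le\sqrt\kappa$ reaches loss $\epsilon$ under a constant ceiling in $\widetilde O(\kappa/n)$ epochs.
\end{enumerate}
\end{thm}

\begin{proof}
Part (b) follows from Theorem~\ref{thm:hb} and Lemma~\ref{lem:spec}. Since $\E\|f(W_0)\|^2=\frac12$, we have $\ell(0)=O(1)$ with probability $1-p/2$. We apply Theorem~\ref{thm:nag} with failure probability $p/2$. For (a), take $B=\lceil C\Lambda^2\sqrt n\rceil$. Regularity gives $\varrho=O(Dn^{-1/(2k)})$, so the lower bound on $\tau$ in~\eqref{eq:tau} is at most
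\[
\sqrt\kappa+\frac\varrho{\mu\sqrt n}+\frac1{\sqrt\mu}=O(\sqrt\kappa+\sqrt{D\kappa})=O(\sqrt\kappa).
\]
For (c), we may take $\tau=O(\sqrt\kappa+\Lambda^2\kappa/B)$, so $B\tau=\widetilde O(\kappa)$.
\end{proof}

\noindent\textbf{Remark 5.} For $D=1$ and a constant ceiling, the epoch counts are $\widetilde\Theta(n^{1/k})$ for HB and $\widetilde O(n^{1/(2k)})$ for NAG. At the batch size of part (a), the iteration counts are $\widetilde\Omega(\kappa/\sqrt n)$ and $\widetilde O(\sqrt\kappa)$. If $D=n^{-a}$, the first of these is at least $\kappa^{1-1/(2a)}$ for large $n$. The gap thus approaches the full gap between gradient descent and accelerated gradient descent.

\section{The role of the loss ceiling}

To see what a high ceiling allows, we consider the infinite-width residual dynamics of HB,
\begin{equation}\label{eq:limit}
\Delta_{t+1}=\Delta_t+\beta_t(\Delta_t-\Delta_{t-1})-\frac{\eta_t}B\sum_{i\in I_t}\Delta_{t,i}\,H(\cdot,x_i),\qquad\Delta_{-1}=\Delta_0 .
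\end{equation}
Here $\Delta_0$ is fixed, and expectations are over the batches.

\begin{prop}\label{prop:ceiling}
The following statements hold for~\eqref{eq:limit} and $K\ge1$.
\begin{enumerate}
\item[(a)] Suppose a $\theta$-witness exists. For every $B$ and every schedule, if $\max_{t\le T}\E\ell(t)\le K$ and $\E\ell(T)<L/16$, then $KBT\log(2KBT)\ge c/\theta$. The constant $c>0$ depends only on a lower bound for $L$ and an upper bound for $\|\Delta_0\|$.
\item[(b)] Let $n=2$, $x_1^\top x_2>0$ and $KB\le\sqrt\kappa$. With $\tau=4\kappa/(KB)$ and $\eta,\beta$ given by the formulas in~\eqref{eq:tau}, we have $\E\ell(t)\le2K\ell(0)e^{-t/(16\tau)}$.
\item[(c)] For the same two inputs, let $B\ge6$ and $\beta_t=0$, and let $\eta_t$ alternate between $1/\mu$ and $1/L$. Then $\E\ell(2t)\le2^{-t}\ell(0)$.
\end{enumerate}
\end{prop}

For the two inputs and $\Delta_0=(1,-1)$, the vector $(1,-1)$ is a $\mu$-witness. Hence (b) shows that the dependence on $K$ in (a) is sharp up to logarithms. In (c) the rate does not depend on $\kappa$, but every other step multiplies the expected loss by a factor of order at least $\kappa^2/B$ when $\kappa$ is large. No lower bound for all inputs and all schedules can therefore ignore the height of the loss.

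\section{Conclusion and Future Work}

In the mini-batch training of over-parameterized two-layer ReLU networks on regular data with random labels, NAG with constant hyper-parameters is polynomially faster than every HB schedule covered by Theorem~\ref{thm:hb} that keeps the loss bounded. The bound for HB is tight up to logarithms.

Several questions remain. Firstly, we do not know whether the exponent $7/2$ in Theorem~\ref{thm:hb} can be lowered to $1$, as in the mean-square bound. Secondly, the lower bound does not cover hyper-parameters that react to past batches, varying batch sizes, or random reshuffling. Finally, all our results concern the kernel regime, and it would be valuable to compare the two methods when the features are learned.

\begin{thebibliography}{99}\small
\bibitem{bietti} A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
\bibitem{burk} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1:19--42, 1973.
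\bibitem{du} S. S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
\bibitem{esseen} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5:210--216, 1966.
\bibitem{garg} S. Garg and M. Derezi\'nski. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
\bibitem{goujaud} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Math. Program.}, 2025.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{karhadkar} K. Karhadkar, M. Murray and G. Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. NeurIPS, 2024.
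\bibitem{kidambi} R. Kidambi, P. Netrapalli, P. Jain and S. M. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. ICLR, 2018.
\bibitem{lessard} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26:57--95, 2016.
\bibitem{lpt} X. Liu, Z. Pan and W. Tao. Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks. arXiv:2107.01832, 2021.
\bibitem{liu} X. Liu, W. Tao, W. Li, D. Zhan, J. Wang and Z. Pan. Provable acceleration of Nesterov's accelerated gradient method over heavy ball method in training over-parameterized neural networks. arXiv:2208.03941, 2022.
\bibitem{loizou} N. Loizou and P. Richt\'arik. Linearly convergent stochastic heavy ball method for minimizing generalization error. arXiv:1710.10737, 2017.
\bibitem{mazhang} J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
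\bibitem{nesterov} Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Dokl. Akad. Nauk SSSR} 269:543--547, 1983.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22:1679--1706, 1994.
\bibitem{polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4(5):1--17, 1964.
\bibitem{shi} B. Shi, S. S. Du, M. I. Jordan and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. \emph{Math. Program.} 195:79--148, 2022.
\bibitem{sv} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15:262--278, 2009.
\bibitem{sutskever} I. Sutskever, J. Martens, G. Dahl and G. Hinton. On the importance of initialization and momentum in deep learning. ICML, 2013.
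\bibitem{wla} J.-K. Wang, C.-H. Lin and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. ICML, 2021.
\bibitem{wang26} J.-N. Wang, Z. Huang, K. Li, Z. Wang and L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
\end{thebibliography}

\appendix
\section{Supplementary materials}

We use four standard inequalities. Unless stated otherwise, $c$, $C'$ and the constants in $O(\cdot)$ are positive and absolute, and they may change from line to line.
\begin{enumerate}
\item[(F1)] If $Z$ is a constant $z_0$ plus a finite sum of martingale differences $d_j$, then
$\|Z\|_{4/3}^2\ge c\,(z_0^2+\sum_j\|d_j\|_{4/3}^2)$.
This is Burkholder's square function inequality~\cite{burk}, followed by the reverse Minkowski inequality in $L^{2/3}$.
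\item[(F2)] $\PP(|Z|>\frac12\|Z\|_{4/3})\ge\frac18(\|Z\|_{4/3}/\|Z\|_2)^4$. This form of the Paley--Zygmund inequality follows from H\"older's inequality.
\item[(F3)] Suppose that $B$ independent variables each lie in any closed interval of length $l$ with probability at most $1-\alpha$. Then their sum lies in any such interval with probability at most $C'/\sqrt{B\alpha}$. This is the Kolmogorov--Rogozin inequality~\cite{esseen}.
\item[(F4)] Suppose that martingale differences in a Hilbert space have norm at most $a$, and that their conditional second moments sum to at most $v$. Then their sum has norm at least $r$ with probability at most $2\exp(-r^2/(2v+2ar/3))$~\cite[Theorem 3.4]{pinelis}.
\end{enumerate}

\subsection{Proofs of Lemmas~\ref{lem:lin} and~\ref{lem:energy}}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
The number $\ip{\phi_i}{\phi_j}$ is an average of $m$ independent variables in $[-1,1]$ with mean $H(x_i,x_j)$. Hoeffding's inequality gives the first bound. Put $s=\omega^2/4$. By the same inequality, for each $i$ at most $2sm$ neurons have $|w_r^\top x_i|\le s$ at initialization. At most $R^2/s^2\le m\omega^2/2$ neurons move by more than $s$. All other neurons keep their activation on $x_i$. Since $\|\nabla f_i(W)-\phi_i\|^2$ is the fraction of changed activations, the second bound follows. Integration along a segment gives the third.
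\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $q_-=q-v,\ q,\ q',\ q''$ be consecutive positions. Then $q'=(1+b-h)q-bq_-$ and $\mathcal E(q,v)=q^2-q'q_-$. Hence
\[
\mathcal E(q',v')=q'^2-q''q=q'\big(q'-(1+b-h)q\big)+bq^2=b\,\mathcal E(q,v).
\]
The other two identities are immediate. The coefficient $1-b-h$ equals $\delta-h$ or $\delta(1-h)$, so its absolute value is at most $\sqrt h/2$. The cross term is therefore at most $(hq^2+v^2)/4$ in absolute value. Finally, $\frac58\le b\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:witness}}

\begin{proof}
Put $j=\lfloor pLn/8\rfloor\ge1$. Let $\Pi$ be the orthogonal projection onto the span of
\[
\mathbf 1,\qquad\psi\,(f(W_0)-y^\circ),\qquad\psi\psi_1,\dots,\psi\psi_{j-1}.
\]
Its rank is at most $2j$. Set $z=(I-\Pi)(\psi\chi)$. Then $\|z\|\le\|\psi\chi\|=1$ and $\ip z{\mathbf 1}=0$. The vector $g=z\psi$ is orthogonal to $\psi_1,\dots,\psi_{j-1}$, and
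\[
-\ip g{\Delta_0}=\ip z{\psi\chi}=1-\|\Pi(\psi\chi)\|^2 .
\]
We have $\E\|\Pi(\psi\chi)\|^2=\frac1n\sum_i\Pi_{ii}\psi(i)^2\le j/(Ln)\le p/8$. By Markov's inequality, $z$ is a witness with probability at least $1-p/4$.

Each $z_i$ is a weighted sum of independent signs with variance at most $\|\psi\|_\infty^2$. Thus $\E\|z\|_4^4\le3/(4L^2)$. With probability at least $1-p/8$, we get $\|z\|_4^4\le6/(pL^2)\le(pL)^{-4}$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:window} and~\ref{lem:heat}}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $s\ge0$ be the smallest index with $\prod_{s<j<t}\beta_j\ge\frac12$. Then $s\le t-1$, and
\[
U<u_t\le u_s\prod_{s\le j<t}\beta_j+\sum_{s\le j<t}\eta_j .
\]
The first term on the right vanishes if $s=0$. Otherwise it is at most $U/2$, by the minimality of $s$ and $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Put $v_t=X_t-X_{t-1}$ and $S=\sum_th_t$. The vector $e_t$ is orthogonal to $X_0,\dots,X_t$. In particular, $h_t\le\|X_{t+1}\|\le\sqrt N$.

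\emph{Step 1: the total kinetic energy.} Let $p_t=\ip{X_t}{v_t}$, so that $p_0=0$ and $|p_t|\le2N$. The recursion gives
\[
\|v_{t+1}\|^2=p_{t+1}-\beta_tp_t+h_t\|X_t\|^2 .
\]
Since $\sum_{t\ge1}(1-\beta_t)\le\log2$, summation yields
\begin{equation}\label{eq:virial}
\sum_{t<M}\|v_{t+1}\|^2\le N(S+4).
\end{equation}

\emph{Step 2: the area.} Let $D_t=\|X_{t-1}\wedge X_t\|^2\le N^2$ be the Gram determinant of two consecutive positions. The restoring force drops out of the exterior product:
\[
X_t\wedge X_{t+1}=X_t\wedge v_{t+1}=\beta_t\,X_{t-1}\wedge X_t-h_t\,X_t\wedge e_t .
\]
The two terms on the right are orthogonal. Therefore
\begin{equation}\label{eq:area}
D_{t+1}=\beta_t^2D_t+h_t^2\|X_t\|^2,\qquad D_{t+1}\le\|X_t\|^2\|v_{t+1}\|^2 .
\end{equation}

\emph{Step 3: an initial lower bound on the area.} Put $\iota=1/(4M^2)$. If at most one $h_t$ is at least $\iota$, then $S\le\sqrt N+1$ and we are done. Otherwise, let $s<s'$ be the first two such indices, and put $a_t=-\ip{X_t}{e_s}/h_s$. Then $a_s=0$, $a_{s+1}=1$, and
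\[
a_{t+1}-a_t=\beta_t(a_t-a_{t-1})-h_ta_t\qquad(s<t<s').
\]
By induction, all these increments lie in $[\frac14,1]$. Indeed, while this holds we have $0\le a_t\le M$, so the next increment is at most $1$ and at least $\frac12-\iota M^2$. Thus $a_{s'}\ge1$ and $\|X_{s'}\|\ge\iota$. By~\eqref{eq:area}, $D_{s'+1}\ge\iota^4$, and $D_t>0$ for all $t>s'$. Also $\sum_{t\le s'}h_t\le2\sqrt N+1$.

\emph{Step 4: conclusion.} For $t>s'$, the two relations in~\eqref{eq:area} give
\[
h_t^2\le\|v_{t+1}\|^2\,\frac{h_t^2\|X_t\|^2}{D_{t+1}}
=\|v_{t+1}\|^2\Big(1-\frac{\beta_t^2D_t}{D_{t+1}}\Big)
\le\|v_{t+1}\|^2\log\frac{D_{t+1}}{\beta_t^2D_t}.
\]
The logarithms are nonnegative, and their sum is at most $\Gamma=\log(4N^2/\iota^4)$. The Cauchy--Schwarz inequality and~\eqref{eq:virial} now give
\[
S\le2\sqrt N+1+\sqrt{\Gamma N(S+4)} .
\]
Hence $S=O(\Gamma N)=O(N\log(2MN))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

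We first fix the linearization used in this proof and the next. By~\eqref{eq:budget}, we have $K,B,T\le1/\mu$ and $2TN\le1/\theta$. For $s<\sigma$,
\[
\|G_s\|\le\|\Delta_s\|_\infty\le\sqrt{2Kn}.
\]
By~\eqref{eq:unroll}, all $W_t$ with $t\le\min(\sigma,T)$ lie within distance $R=\bar\eta T^2\sqrt{2Kn}$ of $W_0$. Put $\omega'=(p\mu)^{C_3}$ with $C_3$ a large absolute constant. We use Lemma~\ref{lem:lin} with this $R$ and with $\omega=\omega'L/(4R)$. The assumed width is sufficient. For $t\le\min(\sigma,T)$ and $s<\min(\sigma,T)$, the lemma gives
\begin{equation}\label{eq:approx}
\|\Delta_t-\Delta_0-J(W_t-W_0)\|_\infty\le\omega R,\qquad
\Big\|JG_s-\frac1B\sum_{i\in I_s}\Delta_{s,i}H(\cdot,x_i)\Big\|_\infty\le2\omega\sqrt{2Kn}.
\end{equation}

\begin{proof}
For $t\le t_*$ we have $u_t\le U+U_0\le2U$, so $P_{t_*}\le2UT$. The coefficients $c_{t,s}$ are nonnegative and nondecreasing in $t$. If $\sigma\le t_*$, then~\eqref{eq:unroll} and~\eqref{eq:approx} give
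\[
|\ip g{\Delta_\sigma-\Delta_0}|\le\omega'+F,\qquad
F=\sum_{s<\min(\sigma,t_*)}\frac{c_{t_*,s}}B\sum_{i\in I_s}|(\bH g)_i\,\Delta_{s,i}| .
\]
On the event of the lemma, the left side is at least $\frac14$, so $F\ge\frac18$. Since $\|\bH g\|\le\theta/\sqrt{2L}$,
\[
\E F\le2UT\theta\sqrt{K/L}\le(pL)^{-O(1)}K^{7/2}BT\,\theta\log(1/\theta).
\]
By~\eqref{eq:budget}, this is at most $p/32$ when $C$ is large. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spike}}

\begin{proof}
Let $\mathcal F_t$ be generated by the batches before step $t$. Put $h_t=\eta_tL$ and $q_t=\ip\psi{\Delta_0+J(W_t-W_0)}$, with $q_{-1}=q_0$. For $t<\min(\sigma,T)$, the bounds~\eqref{eq:approx} give
\begin{equation}\label{eq:top}
q_{t+1}=q_t+\beta_t(q_t-q_{t-1})-h_t(q_t+\xi_t+r_t),\qquad|r_t|\le\omega',
\end{equation}
where
\[
\xi_t=\frac1B\sum_{i\in I_t}\big(\psi(i)\Delta_{t,i}-\ip\psi{\Delta_t}\big).
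\]
They also show that $|q_t|\le3\sqrt K$ whenever $t\le\min(\sigma,T)$ and $\ell(t)\le K$. For $t<\sigma$, H\"older's inequality in~\eqref{eq:dual} and the bound on $\|\psi\|_\infty$ give
\begin{equation}\label{eq:noise}
\min_{x\in\R}\|\psi\Delta_t-x\mathbf 1\|_{4/3}\ge c_0,\qquad\|\psi\Delta_t\|^2\le K/L .
\end{equation}
Since $t_*<T$, either $u_{t_*}>U$ or $\eta_{t_*}>U_0$.

\emph{Case 1: $u_{t_*}>U$.} Lemma~\ref{lem:window} gives an interval ending at $t_*$ whose learning rates sum to more than $2QU_0$. Each of them is at most $U_0$. The interval therefore contains $Q$ consecutive disjoint blocks, each with learning rate sum at least $U_0$. Each block satisfies the momentum condition of Lemma~\ref{lem:heat}.

Consider one block $[a,b)$. Its values $h_s$ sum to at least $2C_0N\log(2TN)$. By Lemma~\ref{lem:heat}, the recursion of that lemma, started at time $a$, reaches a vector of squared norm greater than $N$ at some time $t\in(a,b]$. Let $\gamma=(\gamma_s)_{a\le s<t}$ be its coordinates, and put $|\gamma|^2=\sum_s\gamma_s^2>N$. Both $t$ and $\gamma$ are deterministic. By the linearity of~\eqref{eq:top}, on the event $\{\sigma>t\}$,
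\[
q_t=\bar q+\sum_{a\le s<t}\gamma_s(\xi_s+r_s),
\]
where $\bar q$ is $\mathcal F_a$-measurable.

For $s<\sigma$ put $\tilde\xi_s=\xi_s$. For $s\ge\sigma$, let $\tilde\xi_s$ be an average of $B$ auxiliary independent signs. Put $Z=\bar q+\sum_s\gamma_s\tilde\xi_s$, and regard each single sample as one martingale increment. Conditionally on $\mathcal F_a$, (F1) and~\eqref{eq:noise} give
\[
\|Z\|_{4/3}^2\ge c\Big(\bar q^2+\frac{c_0^2|\gamma|^2}B\Big),\qquad
\|Z\|_2^2\le\bar q^2+\frac{K|\gamma|^2}{LB}.
\]
By (F2), we have $|Z|\ge cc_0|\gamma|/\sqrt B$ with conditional probability at least $cc_0^4L^2/K^2$. If this happens and $\sigma>t$, then
\[
|q_t|\ge|\gamma|\Big(\frac{cc_0}{\sqrt B}-\sqrt T\,\omega'\Big)\ge\frac c2\sqrt{C_1K}>3\sqrt K,
\]
provided $C_3$ and $C_1$ are large. This is a contradiction. Hence $\PP(\sigma>b\mid\mathcal F_a)\le1-cc_0^4L^2/K^2$. Applying this to the $Q$ blocks in turn gives $\PP(\sigma>t_*)\le p/4$ when $C_2$ is large.

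\emph{Case 2: $\eta_{t_*}>U_0$.} Since $U_0\ge B$, we have $\bar\eta>B$, and so $B\ge(pL)^{-C}K^2$. Write $t=t_*$ and condition on $\mathcal F_t$, on the event $\{\sigma>t\}$. Note that $h_t\ge N$. By~\eqref{eq:top}, the event $\ell(t+1)\le K$ forces $B\xi_t$ into an $\mathcal F_t$-measurable interval of length at most
\[
6B\sqrt K/N+2B\omega'\le c_0 .
\]
Let $Y=\psi(i)\Delta_{t,i}$ with $i$ uniform. For every real $x$, we have $\|Y-x\|_2\le2\|Y\|_2+\|Y-x\|_{4/3}$. Thus~\eqref{eq:noise} and (F2) give
\[
\PP(|Y-x|>c_0/2)\ge cc_0^4L^2/K^2 .
\]
By (F3), $B\xi_t$ lies in the required interval with probability at most $C'K/(c_0^2L\sqrt B)\le p/4$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:lev} and Theorem~\ref{thm:nag}}

For unit vectors $x,x'$ at angle $\vartheta$, we have
\begin{equation}\label{eq:feature}
1-2H(x,x')=1-\cos\vartheta+\frac{\vartheta\cos\vartheta}\pi\le2\|x-x'\| .
\end{equation}

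\begin{proof}[Proof of Lemma~\ref{lem:lev}]
If $\varrho=1$, then $\mathcal N\le1/(\mu\tau)\le B/(C\Lambda^2)$. This covers HB. Otherwise $\nu=1$. Fix $i$, and let $e\in\R^n$ be the indicator of the inputs within distance $\varrho$ of $x_i$, scaled to have mean one. Then $\|e\|^2\le B/(C\Lambda^2)$. The vector $J^*e$ is the average of the $\phi_j$ over these inputs, so $\|\phi_i-J^*e\|^2\le2\varrho+4\omega$ by~\eqref{eq:feature}. Since $J(\mu\tau+A)^{-1}J^*\preceq I$,
\[
\ip{\phi_i}{(\mu\tau+A)^{-1}\phi_i}\le2\|e\|^2+\frac{4\varrho+8\omega}{\mu\tau}\le\frac{6B}{C\Lambda^2}.
\]
The last step uses $2\omega\le\sqrt{n\mu}$ and~\eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nag}]
We treat $\nu=0$ and $\nu=1$ together. With probability at least $1-p/2$, we have $\|\Delta_0\|\le\|y\|+\sqrt{2/p}$, and the event of Lemma~\ref{lem:lin} holds with $R$ and $1/\omega$ equal to a large fixed power of $\tau(1+\|y\|)/(p\mu)$. Condition on such an initialization. Then $J$ is onto, and the nonzero eigenvalues of $A$ lie in $[\mu/2,2L]$. Put $\delta=1/(8\tau)$. For each such eigenvalue $\lambda$, the number $h=\eta\lambda$ lies in $[4\delta^2,\frac14]$, so Lemma~\ref{lem:energy} applies.

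\emph{Step 1: the state and its norm.} Let $q_t=J^+(f(\bar W_t)-y)$, where $J^+$ is the pseudo-inverse, and let $S_t=(q_t,V_t)$. Define $\|S\|_*^2$ as the sum of the energies $\mathcal E$ over an orthonormal eigenbasis of the range of $A$, plus the squared norm of the component of $V$ in $\ker A$. This is a Hilbert norm. Let $\mathcal M$ act by~\eqref{eq:mode} on each mode, and by multiplication by $\beta$ on $\ker A$. Then
\[
\|\mathcal M S\|_*\le e^{-\delta/2}\|S\|_*,\qquad\|S_0\|_*=\sqrt\eta\,\|\Delta_0\| .
\]
Put $\alpha_t=\sqrt\eta\,\|\Delta_0\|e^{-\delta t/4}$. In this proof, $\sigma$ is the first time with $\|S_t\|_*>2\alpha_t$.

\emph{Step 2: the linearization errors.} For $s<\sigma$ we have $\|V_s\|\le4\alpha_s$. Summing shows that $\bar W_s$ and $W_s$ are within $O(\|\Delta_0\|/\sqrt\mu)$ of $W_0$. By Lemma~\ref{lem:lin}, $\Delta_s$ differs from $J(q_s+\nu\beta V_s)$ by at most $\omega\|V_s\|$ in norm. By Lemma~\ref{lem:energy}, $\eta\|J(q_s+\nu\beta V_s)\|^2\le\frac{16}3\|S_s\|_*^2$. Therefore
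\begin{equation}\label{eq:res}
\|\Delta_s\|\le5\alpha_s/\sqrt\eta\qquad(s<\sigma).
\end{equation}
This is the claimed bound, so it remains to show that $\sigma>T$ with probability at least $1-p/2$.

By~\eqref{eq:res}, $\|V_{s+1}\|\le(4+5\sqrt{\eta n})\alpha_s$, so $\bar W_{s+1}$ also lies within distance $R$ of $W_0$. Put
\[
\xi_s=\frac1B\sum_{i\in I_s}(\Delta_{s,i}\phi_i-J^*\Delta_s).
\]
Lemma~\ref{lem:lin} gives
\[
\|G_s-J^*\Delta_s-\xi_s\|\le\omega\sqrt n\,\|\Delta_s\|,\qquad
\|q_{s+1}-q_s-J^+JV_{s+1}\|\le\omega\sqrt{2/\mu}\,\|V_{s+1}\| .
\]
Every error above is at most $\omega\alpha_s$ times a fixed polynomial in $\tau/\mu$. By the choice of $\omega$,
\begin{equation}\label{eq:state}
S_{s+1}=\mathcal MS_s-\eta(\xi_s,\xi_s)+r_s,\qquad\|r_s\|_*\le\delta\alpha_s/20\qquad(s<\sigma).
\end{equation}

\emph{Step 3: the noise.} Let $\phi_{ij}$ be the coordinate of $\phi_i$ in mode $j$, and let $b_j$ be the factor $b$ of that mode. If the mode has eigenvalue $\lambda$, then $1-b_j\ge\delta$ and $1-b_j\ge\frac\eta2(\mu\tau+\nu\lambda)$. We also have $e^{-al/2}\le C'/(a(l+1))$ for $a\in(0,1]$ and $l\ge0$. Hence
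\[
\|\mathcal M^l(\phi_i,\phi_i)\|_*^2=\sum_j\phi_{ij}^2\,b_j^l\le e^{-\delta l/2}\min\Big\{1,\frac{C'\mathcal N}{\eta(l+1)}\Big\}.
\]
Fix $t\le T$ and consider
\[
Z_t=\eta\sum_{s<\min(t,\sigma)}\mathcal M^{t-1-s}(\xi_s,\xi_s)
\]
as a sum of martingale differences, one for each sample. By~\eqref{eq:res} and~\eqref{eq:tau}, each difference has norm
\[
O(\alpha_t\sqrt{\eta n}/B)=O\big(\alpha_t/(C\Lambda^2)\big).
\]
By Lemma~\ref{lem:lev}, their conditional second moments sum to at most
\[
\frac{\eta^2}B\sum_{s<t}\frac{25\alpha_s^2}\eta\,e^{-\delta(t-1-s)/2}\frac{C'\mathcal N}{\eta(t-s)}
=O\Big(\frac{\alpha_t^2\mathcal N\Lambda}B\Big)=O\Big(\frac{\alpha_t^2}{C\Lambda}\Big).
\]
For large $C$, (F4) and a union bound show that $\|Z_t\|_*\le\alpha_t/2$ for all $t\le T$, with probability at least $1-p/2$.

\emph{Step 4: conclusion.} On this event, suppose that $\sigma=t\le T$. Unrolling~\eqref{eq:state} gives
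\[
\|S_t\|_*\le\alpha_t+\frac{\alpha_t}2+\sum_{s<t}e^{-\delta(t-1-s)/2}\frac{\delta\alpha_s}{20}\le2\alpha_t .
\]
This contradicts the definition of $\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spec}}

\begin{proof}
Constants here may depend on $k$, $c_*$ and $p$. A ball of radius $D/2$ around an input contains at least $c_*2^{-k}n$ inputs. Any two of them satisfy $H(x_i,x_j)\ge\frac16$. Testing $\bH$ on the indicator of this ball gives $L\ge c_*2^{-k}/6$.

For the lower bound on $\mu$, put $s_{ij}=\min_\pm\|x_i\pm x_j\|$, so that $|x_i^\top x_j|=1-s_{ij}^2/2$. The second regularity condition gives
\[
\sum_{j\ne i}(x_i^\top x_j)^{2l}\le\sum_{j\ne i}e^{-ls_{ij}^2}\le\frac n{c_*D^k}\int_0^\infty2l\,s^{k+1}e^{-ls^2}\,ds=O(nD^{-k}l^{-k/2}).
\]
This is at most $\frac12$ for all $l\ge l_0$, with $l_0\asymp n^{2/k}/D^2$. For such $l$, the matrix $((x_i^\top x_j)^{2l})_{ij}$ has smallest eigenvalue at least $\frac12$, by diagonal dominance. All terms of~\eqref{eq:kernel} are positive semidefinite. Therefore $n\mu\ge\frac12\sum_{l\ge l_0}b_l\asymp Dn^{-1/k}$.

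For the upper bound, take $s\le D$ and a maximal set of inputs with mutual distances greater than $s$. By the first regularity condition, it has $r\le(2D/s)^k/c_*$ elements. Write $(H(x_i,x_j))_{ij}$ as the Gram matrix of $n$ vectors. By~\eqref{eq:feature}, each vector has squared distance at most $2s$ from the span of the $r$ selected ones. Thus $\sum_{j>r}\lambda_j\le2s$. For $j$ larger than a constant, choose $s\asymp Dj^{-1/k}$ so that $r\le j/2$. This gives $\lambda_j=O(Dj^{-1-1/k})$. Taking $j=\lfloor pLn/8\rfloor$ and using $\mu\le\theta$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ceiling}}

\begin{proof}
(a) We have $\E\Delta_t=\pi_t(\bH)\Delta_0$, where $\pi_t(\lambda)=1-\lambda\sum_{s<t}c_{t,s}\pi_s(\lambda)$. By induction, $|\pi_t(\lambda)-1|\le2\lambda P_t$ whenever $\lambda P_t\le\frac12$. Hence $|\E\ip g{\Delta_t}|\ge\frac14$ whenever $\theta P_t\le c_1$, where $c_1=\min\{\frac12,\sqrt L/(8\|\Delta_0\|)\}$.

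Put $N=32KB$ and $U=2C_0N\log(2TN)/L$. Suppose that $\theta UT\le c_1$. If $u_t\le U$ for all $t\le T$, then $\E\ip g{\Delta_T}^2\ge\frac1{16}$. This gives $\E\ell(T)\ge L/16$, which is excluded.

Otherwise, let $t_1\le T$ be the first time with $u_{t_1}>U$. The sequence $q_t=\ip\psi{\Delta_t}$ satisfies~\eqref{eq:top} at all times, with $r_t=0$. For $s<t_1$ we have $\theta P_s\le c_1$, so~\eqref{eq:dual} gives $\E\xi_s^2\ge1/(16B)$. Start the recursion of Lemma~\ref{lem:heat} on the interval from Lemma~\ref{lem:window}. By the orthogonality of martingale differences,
\[
\frac{\|X_t\|^2}{16B}\le\E q_t^2\le2K
\]
throughout the interval. Lemma~\ref{lem:heat} then bounds its learning rate sum by $U/2$, which contradicts Lemma~\ref{lem:window}. Hence $\theta UT>c_1$, and (a) follows.

(b) Write $\Delta=q\,(1,1)+s\,(1,-1)$. Let $\zeta$ be the batch average of the entries of $(1,-1)$, so that $\E\zeta=0$ and $\E\zeta^2=1/B$. The gradient terms for $q$ and $s$ in~\eqref{eq:limit} are
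\[
\eta L(q+\zeta s)\qquad\text{and}\qquad\eta\mu(s+\zeta q).
\]
Since $\tau\ge\sqrt\kappa$, Lemma~\ref{lem:energy} applies to both modes with $\delta=1/(8\tau)$. Let $a_t$ and $b_t$ be their expected energies, divided by $\eta L$ and $\eta\mu$ respectively. Then $\E q_t^2\le2a_t$ and $\E s_t^2\le2b_t$. Moreover, $\eta L/B=\delta K/4$ and $\eta\mu/B\le\delta/(4K)$. It follows that
\[
a_{t+1}\le\beta a_t+\frac{\delta K}2b_t,\qquad b_{t+1}\le\beta b_t+\frac\delta{2K}a_t .
\]
Thus $a_t+Kb_t\le(1-\delta/2)^t(q_0^2+Ks_0^2)$, which gives (b).

(c) Let $\zeta$ and $\zeta'$ be the batch averages in two consecutive steps, with learning rates $1/\mu$ and $1/L$. The first step maps $(q,s)$ to $((1-\kappa)q-\kappa\zeta s,\,-\zeta q)$. After the second step, the state is
\[
\big(\zeta\zeta'q,\ \ (1-\kappa^{-1})(\zeta'-\zeta)q+\zeta\zeta's\big).
\]
Its expected squared norm is at most $(3/B)(q^2+s^2)\le\frac12(q^2+s^2)$.
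\end{proof}

\end{document}
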